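# How Many Moving Objects Can Avoid Each Other?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The permutation test of Li et al. reports that two moving objects avoid each other when they meet significantly less often than their shuffled trajectories do. We ask how many objects, tracked for $n$ timestamps, can be reported to avoid one another pairwise. For any fixed significance threshold in $[0.95,1)$ and large $n$, we prove a dichotomy over all location spaces. If being spatially close is a transitive relation, as with cell tower IDs, the number is below $2n$. In every other space it is at least exponential in $n$, and it is $2^{\Theta(nD)}$ in $D$-dimensional Euclidean space. Exponentially large groups arise even from independent objects that follow a common schedule. Two variants of the question have exact answers, in terms of projective planes and multicolor Ramsey numbers. For objects that never meet and spend at most $\sqrt n$ timestamps near any one place, we find the maximum asymptotically for tower IDs, the line and the plane. The three answers are in the ratio $1:2:4$.

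## 1. INTRODUCTION

Tracking data are often summarized as a network of relationships among animals or people. Li et al. [13] build this network with a permutation test. They count the timestamps at which two objects are within distance $d$, shuffle one trajectory in time, and report *attraction* or *avoidance* if the original count is unusually high or low.

The test examines one pair at a time, but the pairs share their trajectories, so the verdicts constrain each other. There is no limit on mutual attraction, since any number of objects can travel together. For avoidance, the corresponding question is: *how many objects can all avoid one another?*

One expects a small number, because many variables cannot all be strongly negatively correlated. The following example shows how this intuition can fail.

EXAMPLE 1. *A group of animals rests in one den for three quarters of the timestamps. At each remaining timestamp, every animal tosses its own coin to choose between two feeding patches. Both patches are within distance $d$ of the den, but not of each other. Two animals meet about $7/8$ of the time, and after shuffling they meet about $31/32$ of the time. So every pair is reported as avoiding, even in a very large group. If the same three places are recorded as three tower IDs, the shuffled rate drops to about $19/32$, and every pair is reported as attracting.*

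We show that this contrast is general. Our contributions are listed below. Statements about significance assume a fixed threshold in $[0.95,1)$ and a large number $n$ of timestamps.

- If closeness is transitive, with $q\ge2$ classes, the maximum is $\Theta(\min\{n,q\sqrt n\})$. If avoidance only means meeting less often than expected, the maximum is at most $n^2-n+1$. Given enough classes, equality holds exactly when a projective plane of order $n-1$ exists.
- In every other space the maximum is at least $2^{n/60}$. It is finite exactly when the number of mutually distant locations close to one point is bounded. In the plane it lies between $2^n$ and $n^2\,24^n$.
- Suppose every pair must meet $\rho$ times less often than expected. The maximum falls from at least exponential to at most linear at a critical value of $\rho$. This value is $2$ on the line and lies in $[4,2\sqrt6]$ in the plane.
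- Suppose the objects never meet, and each spends at most $\sqrt n$ timestamps near any one place. At threshold $0.95$ the maximum is $(w+o(1))\,n/\ln 10$, where $w=1$ for an unlimited supply of tower IDs, $w=2$ on the line and $w=4$ in the plane.

Section 2 defines the problem. Sections 3 and 4 treat transitive and non-transitive closeness, and Section 5 treats strong avoidance. Related work, open questions and conclusions follow in Sections 6 to 8.

## 2. A MEASURE OF MUTUAL AVOIDANCE

### 2.1 Preliminaries

A *location space* is a metric space with a threshold $d>0$. Two locations are *near* if their distance is at most $d$, and *far* otherwise. Let $\tau(x,y)$ be the indicator that $x$ and $y$ are near.

For trajectories $R=r_1\cdots r_n$ and $S=s_1\cdots s_n$ with $n\geq2$, and a uniformly random permutation $\sigma$, put

$$\mathrm{freq}(R,S)=\sum_t\tau(r_t,s_t),\qquad X=\sum_t\tau(r_t,s_{\sigma(t)}),\qquad \mu(R,S)=\mathrm E X=\frac1n\sum_{t,u}\tau(r_t,s_u).$$

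We call $g=\mu-\mathrm{freq}$ the *gap* and write $v=\operatorname{Var}X$. The significance value of [13] is

$$\mathrm{sig}_{\mathrm{avoid}}(R,S)=\Pr[X>\mathrm{freq}]+\tfrac12\Pr[X=\mathrm{freq}].$$

We fix a threshold $\Lambda\in[0.95,1)$. The animal study in [13] uses $0.95$. Implied constants may depend on $\Lambda$, and sums over $R\ne S$ run over ordered pairs.

DEFINITION 2.1. (Avoidance Clique) *A set of trajectories is an* avoidance clique *if every two members have $\mathrm{sig}_{\mathrm{avoid}}>\Lambda$. It is a* weak clique *if every two members have $g>0$.*

Weak cliques correspond to the alternative definition of avoidance in [13, Section 2.3.1].

A *ball* is the set of locations near a given location. A set of locations is *separated* if its members are pairwise far, and is a *cell* if they are pairwise near.

DEFINITION 2.2. (Packing and Covering Numbers) *The* packing number *$p$ is the supremum of the sizes of separated subsets of balls. The* covering number *$c$ is the least number such that every ball can be covered by $c$ cells.*

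We have $p=1$ exactly when nearness is transitive. We then call the space *symbolic* and its equivalence classes *sites*. The line has $p=c=2$. The Euclidean plane has $p=5$ and $c\le6$.

### 2.2 Significance Forces a Gap

Let $(a_{tu})$ be the matrix $(\tau(r_t,s_u))$ after subtracting row and column means and adding back the overall mean. Its rows and columns sum to zero, $|a_{tu}|\le2$, and

$$W:=X-\mu=\sum_ta_{t\sigma(t)}.$$

Put $Q=\sum a_{tu}^2$. Centering is an orthogonal projection that removes constants, so $Q\le\sum(\tau-\frac12)^2=n^2/4$. Hoeffding's variance formula [12] gives

$$v=Q/(n-1)\le n/2.\tag{1}$$

LEMMA 1. $\mathrm E W^4\le(1+O(1/n))(3v^2+4v)$.

PROOF. Expand $W^4$ over quadruples $(t_1,\dots,t_4)$. Suppose the equalities among the $t_i$ form the partition $\pi$ of $\{1,2,3,4\}$. Then $(\sigma(t_i))$ is uniform over the $(n)_{|\pi|}$ quadruples with that pattern, where $(n)_j$ is the falling factorial. Apply inversion with the Möbius function $M$ of the partition lattice to both rows and columns. This gives

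$$\mathrm E W^4=\sum_{\pi_1,\pi_2}C(\pi_1,\pi_2)\,T(\pi_1,\pi_2),\qquad C(\pi_1,\pi_2)=\sum_{\pi\le\pi_1\wedge\pi_2}\frac{M(\pi,\pi_1)M(\pi,\pi_2)}{(n)_{|\pi|}}.$$

Here $T$ sums $\prod_i a_{t_iu_i}$ over all $t$ constant on the blocks of $\pi_1$ and all $u$ constant on the blocks of $\pi_2$. It vanishes if either partition has a singleton block. The leading term of $C$ comes from $\pi=\pi_1\wedge\pi_2$, so the remaining cases are as follows.

| $\pi_1,\pi_2$ | $T$ | $C$, up to a factor $1+O(1/n)$ |
|---|---|---|
| both a single block | $\sum a_{tu}^4\le4Q$ | $n^{-1}$ |
| the same pairing (three cases) | $Q^2$ | $n^{-2}$ |
| a single block and a pairing | a sum of squares | $-n^{-2}$ |
| different pairings | $\operatorname{tr}\big((aa^{\mathsf T})^2\big)\le Q^2$ | $n^{-4}$ |

Drop the nonpositive terms and use $Q/n\le v$. □

LEMMA 2. *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $\mathrm{sig}_{\mathrm{avoid}}>0.95$ implies*

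$$g\ge\max\{1/2,\ \sqrt v/10\}.$$

PROOF. The hypothesis gives $\Pr[X<\mathrm{freq}]<0.05$ and $\Pr[X\le\mathrm{freq}]<0.1$. The identity permutation has $X=\mathrm{freq}$, so $v>0$. Let

$$\kappa=\mathrm EW^4/v^2,\qquad W_-=\max\{-W,0\},\qquad Z=\max\{W_--\max\{g,0\},\,0\}.$$

If $Z>0$ then $X<\mathrm{freq}$. Hölder's inequality therefore yields

$$\mathrm EZ\le\sqrt{0.05\,v},\qquad \mathrm EZ\le0.11\,\kappa^{1/4}\sqrt v,\qquad \mathrm EW_-=\tfrac12\mathrm E|W|\ge\tfrac12\sqrt{v/\kappa}.\tag{2}$$

By the second inequality, we cannot have both $\kappa<5$ and $\mathrm EZ>0.17\sqrt v$.

Suppose $g<1/2$. Since $X$ is an integer, $W>1/2$ with probability above $0.9$. As $\mathrm EW=0$, this gives $\mathrm EW_-\ge0.45$. Also $\Pr[W<0]<0.1$, so

$$\mathrm EZ\ge \mathrm EW_--0.05\ge\tfrac89\,\mathrm EW_-\ge0.4.$$

By (2), $v\ge3.2$, and Lemma 1 gives $\kappa<5$ for large $n$. Then $\mathrm EZ\ge\frac49\sqrt{v/5}>0.17\sqrt v$, a contradiction.

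Suppose instead $1/2\le g<\sqrt v/10$. Then $v>25$, so $\kappa<3.2$ for large $n$. Now $\mathrm EZ\ge \mathrm EW_--\sqrt v/10>0.17\sqrt v$, again a contradiction. □

### 2.3 Problem Definition

PROBLEM 1. (Counting Mutual Avoiders) *Given a location space, determine the supremum $A(n)$ of the sizes of avoidance cliques, and the supremum $B(n)$ of the sizes of weak cliques.*

By Lemma 2, $A(n)\le B(n)$ for $n\ge n_0$. For upper bounds it suffices to consider finite cliques.

## 3. SYMBOLIC LOCATIONS

In a symbolic space, let $y_R(t)$ be the unit vector indexed by the site of $r_t$, minus the time average of these unit vectors. Let $y_R$ be the concatenation of $y_R(1),\dots,y_R(n)$. Then $a_{tu}=\langle y_R(t),y_S(u)\rangle$. Consequently

$$\langle y_R,y_S\rangle=-g(R,S),\qquad \|y_R\|^2=n-\mu(R,R)\le n-1.$$

For any $m$ trajectories, expanding $\|\sum_R y_R\|^2\ge0$ gives

$$\sum_{R\ne S}g(R,S)\le\sum_R\|y_R\|^2\le m(n-1).\tag{3}$$

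### 3.1 Avoidance Cliques

THEOREM 1. *In a symbolic space with $q$ sites, $2\le q\le\infty$, and for $n\ge n_0$,*

$$A(n)\le\min\{2n-1,\ q(1+10\sqrt n)\}.$$

*Moreover, $A(n)=\Theta(\min\{n,q\sqrt n\})$ uniformly in $q$.*

PROOF. The bound $2n-1$ follows from (3) and $g\ge1/2$.

For the second bound, let $q$ be finite and take a clique of size $m\ge2$. No $y_R$ is zero, so we may define

$$C_R=\|y_R\|^{-2}\sum_t y_R(t)y_R(t)^{\mathsf T},\qquad z_{RS}=\operatorname{tr}(C_RC_S).$$

Each $C_R$ is a positive semidefinite $q\times q$ matrix of trace one, so $0\le z_{RS}\le1$. By (1),

$$v=\|y_R\|^2\|y_S\|^2z_{RS}/(n-1).$$

Lemma 2 shows that the unit vectors $y_R/\|y_R\|$ have pairwise inner products at most $-z_{RS}/(10\sqrt n)$. Their sum has nonnegative squared norm, so $\sum_{R\ne S}z_{RS}\le10m\sqrt n$. Hence

$$m^2/q\le\operatorname{tr}\Big(\Big(\sum_RC_R\Big)^2\Big)\le m+10m\sqrt n.$$

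For the lower bound, fix an integer $L$ with $(2/3)^L<1-\Lambda$ and a small constant $\xi>0$. Let $k$ be the power of two in $(\xi\sqrt n/2,\ \xi\sqrt n]$. Form $G=\min\{\lfloor q/2\rfloor,k\}$ groups of $k-1$ objects, and give group $i$ its own two sites $x_i,x_i'$. The movement has two phases.

1. The first phase has length $h\le(L+1)k$, chosen so that $h\ge L(G-1)$ and $k-1$ divides $n'=n-h$. At each timestamp we choose a shift $j$ modulo $G$ and put all of group $i$ at $x_{i+j}$. Every nonzero shift is used at least $L$ times.
2. In the second phase, the members of group $i$ periodically repeat the $k-1$ nonzero words of the binary simplex code, reading $1$ as $x_i$ and $0$ as $x_i'$. These words have length $k-1$, weight $k/2$ and pairwise distance $k/2$.

Objects $R$ and $S$ from different groups never meet. For large $n$, the object $S$ spends at least $n/3$ timestamps at a site that $R$ visits at least $L$ times. So $\Pr[X=0]\le(2/3)^L$, and the pair is significant.

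Two objects of the same group have equal site counts in the second phase. For large $n$,

$$\mu\ge\frac{n'^2}{2n}\ge\frac n2-h,\qquad \mathrm{freq}=h+\frac{n'}2-\frac{n'}{2(k-1)}\le h+\frac n2-\frac n{4k}.$$

Thus $g\ge\big(\frac1{4\xi}-2(L+1)\xi\big)\sqrt n$. For small enough $\xi$, (1) and Chebyshev's inequality give $\Pr[X\le\mathrm{freq}]<1-\Lambda$. The clique has $G(k-1)=\Omega(\min\{n,q\sqrt n\})$ members. □

### 3.2 Weak Cliques and Projective Planes

THEOREM 2. *In a symbolic space, $B(n)\le n^2-n+1$. If $n\ge3$ and there are at least $n^2-n+1$ sites, equality holds if and only if a projective plane of order $n-1$ exists.*

PROOF. Gaps are multiples of $1/n$. For a weak clique, (3) therefore gives $(m-1)/n\le n-1$, which is the bound.

Suppose equality holds. Then every gap equals $1/n$, every object visits $n$ distinct sites, and $\sum_Ry_R=0$. Two objects share $n\mu=n\cdot\mathrm{freq}+1$ sites. This number is at most $n$, so they never meet and share exactly one site.

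The identity $\sum_Ry_R=0$ says that the number of objects at each site is constant in time. Every visited site is thus occupied at all timestamps, by $n$ different objects. There are therefore $n^2-n+1$ visited sites. They are the points, and the objects are the lines, of a projective plane of order $n-1$.

Conversely, the incidence graph of such a plane is bipartite and $n$-regular. By König's theorem it has a proper edge coloring with $n$ colors. At time $t$, place each line at the point joined to it by color $t$. Every pair then has $\mathrm{freq}=0$ and $\mu=1/n$. □

## 4. NON-SYMBOLIC LOCATIONS

### 4.1 Large Cliques

One failure of transitivity is enough for exponential growth.

THEOREM 3. *Let $n$ be sufficiently large in terms of $\Lambda$. If $2\le p<\infty$, then $A(n)\ge p^{n/60}$. If $p=\infty$, then $A(n)=\infty$. In the Euclidean plane, $A(n)\ge2^n$.*

PROOF. Take a center and $p$ pairwise far locations near it, which we treat as letters. Let $k=\lfloor n/4\rfloor$. Greedy selection gives a code of length $k$ and distance at least $k/3$ with at least

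$$\frac{p^k}{\sum_{i<k/3}\binom ki(p-1)^i}\ge\Big(\frac{p}{1.89\,(p-1)^{1/3}}\Big)^k\ge p^{0.08k}\ge p^{n/60}$$

words. The middle inequality is checked directly for $p=2$. For $p\ge3$ it follows from $p^{2/3-0.08}\ge1.89$.

Each object follows its codeword for the first $k$ timestamps and then stays at the center. Every pair has $\mathrm{freq}\le n-k/3$. Also $X\ge n-H$, where $H$ counts the $t\le k$ with $\sigma(t)\le k$. The variable $H$ is hypergeometric, with mean and variance at most $k/4$. So

$$\Pr[X\le\mathrm{freq}]\le\Pr[H\ge k/3]\le36/k<1-\Lambda.$$

This estimate does not depend on the number of letters, which also settles $p=\infty$.

In the plane, scale a regular $2n$-gon so that only opposite vertices are far. Assign one opposite pair to each timestamp, and take all $2^n$ trajectories that choose a vertex of the assigned pair at every timestamp. For two of them, the matrix $(\tau(r_t,s_u))$ has at least one zero, and all its zeros lie on the diagonal. Hence $X\ge\mathrm{freq}$ always, with equality with probability at most $1/n$. So $\mathrm{sig}_{\mathrm{avoid}}\ge1-1/(2n)$. □

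### 4.2 Upper Bounds

The next bounds need no assumption on the size of the territory or on the precision of the locations.

THEOREM 4. *In every location space,*

$$B(n)\le n^2(4c)^n\qquad\text{and}\qquad B(n)\le2n^{2pn}.$$

PROOF. *First bound.* Assume $c<\infty$. Call a weak clique *pinned on $T$* if all its pairs meet at every timestamp in $T$. Let $b_j$ be the supremum of the sizes of weak cliques pinned on $j$ timestamps. Then $b_0=B(n)$, and $b_n=1$ because $\mu\le n$.

Take a clique of size $m$ pinned on $T$, with $|T|=j<n$. We count the tuples $(R,S,t,u)$ with $R\ne S$, $(t,u)\notin T\times T$ and $r_t$ near $s_u$.

Each pair $R\ne S$ has $n\mu>nj$ near pairs of locations, of which at most $j^2$ lie in $T\times T$. So the count is at least $m(m-1)\big(j(n-j)+1\big)$.

For an upper bound, fix $(t,u)\notin T\times T$. By symmetry assume $u\notin T$, and fix $R$. Cover the ball around $r_t$ by $c$ cells. The members $S$ with $s_u$ in a given cell form a clique pinned on $T\cup\{u\}$. So the count is at most $(n^2-j^2)\,m\,c\,b_{j+1}$. It follows that

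$$b_0\le1+cn^2b_1,\qquad b_j\le1+c\,\frac{n+j}{j}\,b_{j+1}\quad(1\le j<n).$$

Every multiplier is at least $2$, so

$$b_0\le2c^nn^2\binom{2n-1}{n-1}\le n^2(4c)^n.$$

*Second bound.* Assume $p<\infty$. Consider a weak clique together with a set $T$ of timestamps and levels $\ell_t\in\{1,\dots,p\}$ for $t\in T$, such that at most $\ell_t$ members are pairwise far at time $t$. Put

$$\Phi=p(n-|T|)+\sum_{t\in T}(\ell_t-1).$$

We show by induction on $\Phi$ that the size is at most $1+n^2+\dots+n^{2\Phi}$. Fix a member $R$ and form the following subfamilies of the other members.

- For $t\in T$, take the $S$ with $s_t$ far from $r_t$. This subfamily is empty if $\ell_t=1$. Otherwise we may lower $\ell_t$ by one in it.
- For $t\notin T$ and any $u$, take the $S$ with $s_t$ near $r_u$. In this subfamily we may add $t$ to $T$ with level $p$.

There are at most $n^2$ subfamilies. Each nonempty one has potential $\Phi-1$, and all are empty if $\Phi=0$.

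A member $S\ne R$ outside all of them would have $\mathrm{freq}\ge|T|$. It would also have $\mu\le|T|$, since only its locations at times in $T$ can be near a location of $R$. This contradicts $g>0$ and completes the induction. Taking $T=\emptyset$ gives the bound. □

COROLLARY 1. *For large $n$, the space $\mathbb R^D$ with any $\ell_\alpha$ norm, $1\le\alpha\le\infty$, has $A(n)=2^{\Theta(nD)}$. The Euclidean plane has $2^n\le A(n)\le n^2\,24^n$.*

PROOF. The standard volume argument gives $c\le5^D$, and clearly $p\ge2$. For $\alpha=\infty$, the points $\{\pm d\}^D$ show $p\ge2^D$.

For finite $\alpha$ and large $D$, greedily choose $2^{\Omega(D)}$ sets of $k=\lfloor D/4\rfloor$ coordinates with pairwise intersections below $k/2$. Their indicator vectors, scaled to norm $d$, are separated. So $p\ge2^{\Omega(D)}$. Now apply Theorems 3 and 4. □

### 4.3 Ramsey Numbers

Let $\mathrm{Ram}_n(k)$ be the least $N$ such that every $n$-coloring of the edges of $K_N$ contains a monochromatic $K_k$.

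THEOREM 5. *Let $k\ge3$ and $n>1/(2-2\Lambda)$. Over all spaces with no separated set of size $k$, the maximum of $A(n)$ is exactly $\mathrm{Ram}_n(k)-1$.*

PROOF. Two avoiding objects are far at some timestamp, since otherwise $\mathrm{sig}_{\mathrm{avoid}}\le1/2$. Color each pair by such a timestamp. A monochromatic $K_k$ would give a separated set of size $k$.

Conversely, take an $n$-coloring of $K_m$ with no monochromatic $K_k$. Use the locations $(i,t)$ for $i\le m$ and $t\le n$, with $d=1$. Put $(i,t)$ and $(j,t)$ at distance $2$ if the edge $ij$ has color $t$. Put all other distinct locations at distance $1$. This is a metric space with no separated set of size $k$.

Let object $i$ visit $(i,t)$ at time $t$. The matrix of each pair has exactly one zero, on its diagonal. So $\mathrm{sig}_{\mathrm{avoid}}=1-1/(2n)>\Lambda$. □

A recent preprint [20] shows that $\log\mathrm{Ram}_n(k)$ has order $nk\log n$. Given that result, Theorem 5 with $k=p+1$ shows that the bound $2n^{2pn}$ is optimal up to the constant in the exponent, for $p\ge2$. No proof in this paper depends on [20].

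## 5. STRONG AVOIDANCE

In Example 1 the animals meet only slightly less often than expected. We now require a larger effect.

### 5.1 Near Pairs Between Separated Sets

Set $w=1$ for a symbolic space with infinitely many sites, $w=2$ for the line, and $w=4$ for the Euclidean plane.

LEMMA 3. *The following hold in each of these three spaces.*

*(a) Two separated sets of size $m$ have at most $wm$ near pairs between them. In the plane, the bipartite graph of near pairs between any two finite separated sets is planar.*

*(b) For all $m$ and $k$ there are separated sets $P_t=\{x_t:x\in I\}$, $1\le t\le k$, of size $|I|=m$, with two properties. For all but $O(\sqrt m)$ indices $x$, the point $x_t$ is near at least $w$ points of $P_u$ whenever $t\ne u$. Also, each ball contains points $x_t$ for only $O(1)$ indices $x$.*

PROOF. (a) In the first two spaces, degrees are at most $p=w$.

In the plane, enlarge $d$ slightly and perturb the points into general position, keeping both sets separated and keeping all near pairs. Draw the edges as segments. Suppose that $xy$ and $x'y'$ cross, with $x,x'$ in the first set. The triangle inequality at the crossing gives

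$$|xx'|+|yy'|\le|xy|+|x'y'|\le2d,$$

which contradicts separation. A planar bipartite graph has at most twice as many edges as vertices, so there are at most $4m$ near pairs.

(b) In the symbolic space, use the same $m$ sites for every $t$.

Otherwise take $d=1$. Let $I$ consist of $m$ points closest to the origin in $\mathbb Z$, or in the unit triangular lattice containing $e_1=(1,0)$. On the line put $e_1=1$. With $\delta=1/(2k)$, set

$$x_t=(1+\delta/4)\,x+t\delta e_1.$$

These sets are separated, and each ball meets only $O(1)$ indices.

There are $w-1$ unit lattice vectors $b$ with $\langle b,e_1\rangle\ge1/2$. For $t>u$, let $h=(t-u)\delta\in[\delta,1/2]$. Then

$$\|b-he_1\|\le\sqrt{1-h+h^2}\le1-\delta/4.$$

So $x_t$ is near $(x+b)_u$ for each such $b$, and it is also near $x_u$. For $t<u$, use $-b$. All but $O(\sqrt m)$ points of $I$ have all their lattice neighbors in $I$. □

### 5.2 The Critical Factor

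Call an avoidance clique *$\rho$-fold* if every pair also satisfies $\mathrm{freq}\le\mu/\rho$.

A *schedule* is a list $\nu_1,\dots,\nu_k$ of finitely supported distributions on locations. Let $\bar\nu$ be their average. An object *follows* the schedule if it draws its locations independently from these distributions in cyclic order. Let $K(\nu,\nu')$ be the probability that independent draws from $\nu$ and $\nu'$ are near. Define

$$\gamma=\sup_{\text{schedules}}\ \frac{K(\bar\nu,\bar\nu)}{\frac1k\sum_tK(\nu_t,\nu_t)}.$$

THEOREM 6. *(a) If $\rho>\gamma$ and $n\ge n_0$, every $\rho$-fold clique has at most $1+2\gamma n/(1-\gamma/\rho)$ members.*

*(b) If $1\le\rho<\gamma$, there are a schedule and $\eta>0$ such that $\lfloor e^{\eta n}\rfloor$ independent objects following it form a $\rho$-fold clique with probability tending to one.*

*(c) Symbolic spaces have $\gamma=1$, and all other spaces have $1<\gamma\le p$. The line has $\gamma=2$. The Euclidean plane has $4\le\gamma\le2\sqrt6$.*

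PROOF. (a) Let $\nu_t$ be the empirical distribution of the $m$ objects at time $t$. For this schedule, the definition of $\gamma$ gives $\sum_{R,S}\mu\le\gamma\sum_{R,S}\mathrm{freq}$. With $U=\sum_{R\ne S}\mu$, it follows that

$$U\le\gamma\,(mn+U/\rho).$$

Lemma 2 gives $U\ge m(m-1)/2$, and the bound follows.

(b) Choose a schedule whose numerator $\beta_1$ and denominator $\beta_0$ satisfy $\beta_1>\rho\beta_0$. For two independent objects, $\mu$ has expectation $\beta_1n+O(1)$ and $\mathrm{freq}$ has expectation $\beta_0n+O(1)$.

Changing one location changes each quantity by at most one. By the bounded differences inequality, we have $\mathrm{freq}\le\mu/\rho$ and $g=\Omega(n)$, except with probability $e^{-\Omega(n)}$. By (1) and Chebyshev's inequality, such a pair has significance $1-O(1/n)$. A union bound over the pairs finishes the proof.

(c) We first prove, with $C=p$ assumed finite, that

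$$2K(\nu,\nu')\le C\,\big(K(\nu,\nu)+K(\nu',\nu')\big).\tag{4}$$

Averaging (4) over all pairs in a schedule gives $\gamma\le C$.

Suppose two support points $x,y$ of $\nu$ are near, and move mass from one to the other. Both sides of (4) are affine in the amount moved, because $\tau(x,x)+\tau(y,y)-2\tau(x,y)=0$. So we can empty one of the two points without decreasing the left side minus the right side. We may therefore assume that both supports are separated.

Then $K(\nu,\nu)=\sum_x\nu(x)^2$, and likewise for $\nu'$. The bipartite graph of near pairs has degrees at most $p$. Summing $2ab\le a^2+b^2$ over its edges, where $a,b$ are the masses of the endpoints, proves (4).

In the plane, every subgraph has at most twice as many edges as vertices, by Lemma 3(a). Hall's theorem gives an orientation with out-degrees at most $2$. Put $\theta=\sqrt{3/2}$, and use $2ab\le\theta a^2+b^2/\theta$ on an edge directed from mass $a$ to mass $b$. Degrees are at most $5$, so (4) holds with $C=2\theta+3/\theta=2\sqrt6$.

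For the lower bounds, a one-term schedule gives $\gamma\ge1$. If $p\ge2$, alternate between a center and a fair choice of two mutually far locations near it. This gives the ratio $(7/8)/(3/4)>1$. Finally, the uniform distributions on the sets of Lemma 3(b) give $\gamma\ge w$ as $m,k\to\infty$. □

### 5.3 Objects That Never Meet

Call an object *roaming* if it spends at most $\sqrt n$ timestamps in any one ball. Let $\lambda=\ln\frac1{2-2\Lambda}$.

THEOREM 7. *In each of the three spaces of Lemma 3, the largest avoidance clique of roaming objects, no two of which ever meet, has size*

$$(w+o(1))\,n/\lambda.$$

PROOF. A pair that never meets is significant exactly when $\Pr[X=0]<e^{-\lambda}$.

For roaming objects, the matrix $(\tau(r_t,s_u))$ has $n\mu$ ones, with at most $\sqrt n$ in each row or column. Suppose $\mu$ is bounded, and fix $j$. The number of ordered $j$-tuples of ones in distinct rows and columns is $(n\mu)^j-O(n^{j-1/2})$. Dividing by $(n)_j$ shows that the $j$th factorial moment of $X$ is $\mu^j+o(1)$. The Bonferroni inequalities now give, uniformly for bounded $\mu$,

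$$\Pr[X=0]=e^{-\mu}+o(1).\tag{5}$$

*Upper bound.* By (5), every pair has $\mu\ge\lambda-o(1)$. At each timestamp the $m$ objects occupy a separated set. Applying Lemma 3(a) to all $n^2$ pairs of timestamps gives

$$m(m-1)(\lambda-o(1))\le\sum_{R\ne S}\mu(R,S)\le wmn.$$

*Lower bound.* Fix $\xi\in(0,1)$ and let $m=\lfloor(1-\xi)wn/\lambda\rfloor$. Take the sets of Lemma 3(b) with $k=n$. At each time $t$, assign the objects to $P_t$ by an independent uniformly random bijection.

Since $n/m=O(1)$, a given object receives a given index more than $\ln n$ times with probability $n^{-\omega(1)}$. With probability tending to one, this happens to no object and index. Every object then spends $O(\log n)$ timestamps in any ball, so it is roaming.

Condition on the trajectory of one object $R$, and assume that it uses each index at most $\ln n$ times. For another object $S$, the locations $s_u$ are independent and uniform on $P_u\setminus\{r_u\}$. Hence

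$$n\mu=\sum_u\#\{t:r_t\text{ is near }s_u\}$$

is a sum of independent terms of size $O(\log n)$.

The object $R$ uses the exceptional indices of Lemma 3(b) only $O(\sqrt m\log n)$ times. Also, only $O(n\log n)$ pairs $(r_t,r_u)$ are near. So the conditional expectation of $n\mu$ lies between $(w-o(1))n^2/m$ and $5n^2/(m-1)$. By Hoeffding's inequality, a deviation of $n^{2/3}$ has probability $n^{-\omega(1)}$.

With probability tending to one, all pairs therefore have bounded $\mu\ge\lambda/(1-\xi)-o(1)$. By (5) they form an avoidance clique. Let $\xi\to0$. □

## 6. RELATED WORK

The test studied here is due to Li et al. [13], and the comparison of observed with expected meetings goes back to Doncaster [6]. Long et al. [14] observed false positives for interaction indices in simulations. Spiegel et al. [18] study how a shared environment can produce apparent social relationships. That a sum of many variables limits their negative covariances is familiar from Schluter's variance test [17]. To our knowledge, the size of avoidance cliques has not been studied. Avoidance couplings [2] are a different problem, in which random walks must not collide and no test is involved.

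Our proofs adapt several classical ideas. Lemma 2 uses the fourth moment method [3]. Inequality (3) is Plotkin's argument [16] applied to centered trajectories. Theorem 2 parallels Deza's bound for set systems with constant intersection size [5], although it assumes only that gaps are positive. The two recursions in Theorem 4 are modeled on those of Erdős and Rado [8] and of Erdős and Szekeres [9]. Theorem 5 transfers to the permutation test the link between graph products and Ramsey numbers found by Erdős, McEliece and Taylor [7].

Parts (a) and (b) of Theorem 6 are analogous to generalized Plotkin thresholds in coding theory [19]. Part (c) uses the mass-shifting argument of Motzkin and Straus [15] and the orientation bound of Hayes [11]. Related comparisons of nearness probabilities appear in the 123 theorem [1]. The planarity in Lemma 3(a) is a known property of triangle-free unit disk graphs [4]. The constant $4$ also appears in the conjecture of Esperet, Julliot and de Mesmay [10] that a unit disk graph has average degree at most four times its clique number. We do not address that conjecture.

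## 7. DISCUSSION

Our results have a practical consequence. In any non-symbolic space, a very large avoidance clique need not indicate interaction, because a common schedule can produce it. Replacing coordinates by grid cells makes the space symbolic. A clique of $2n$ or more objects cannot survive that replacement once $n\ge n_0$.

Three questions remain open. First, we determine the exponent of $A(n)$ in the plane only up to a constant factor. Second, we do not determine the planar critical factor. Theorem 7 suggests $\gamma=4$, but the edge count behind it does not cover unequal masses. Third, our upper bounds on $A(n)$ in Theorem 1 and Corollary 1 use $\Lambda\ge0.95$ through Lemma 2, and we make no claim for thresholds near $1/2$. Like the test itself, our model imposes no speed limit on the objects.

## 8. CONCLUSION

At significance thresholds of $0.95$ and above, the number of objects that can pairwise avoid each other depends on whether nearness is transitive. It grows at most linearly with the tracking length if nearness is transitive, and at least exponentially otherwise. We found its order for symbolic data and the order of its logarithm for Euclidean data. For roaming objects that never meet, we found its leading constant for unlimited symbolic sites, the line and the plane.
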